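# Condensed Nearest Neighbor Data Domain Description in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nearest neighbor domain description rule accepts an object when the $L_r$ norm of the distances to its $k$ nearest reference objects is within a threshold. Angiulli proved that finding a smallest consistent subset of the reference set is NP-hard in general metric spaces. This work studies the problem in low dimension, for every fixed finite $r$ and with $k$ part of the input. The decision problem is shown to be NP-complete already on the real line, with coordinates given in binary. In three-dimensional Euclidean space no polynomial time approximation scheme exists unless P = NP. Then, a deterministic algorithm is described whose approximation ratio is 2 in every metric space of fixed doubling dimension, provided that the $r$th powers of the distances are rational. Its running time depends on the dimension, but its ratio does not. Finally, an approximation scheme is given for the line.

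**Index Terms**—Approximation algorithms, computational complexity, data condensation, data domain description, doubling dimension, nearest neighbor rule.

## 1 Introduction

In data domain description a classifier is built from examples of a single class, and it must reject the objects that do not resemble them. The Nearest Neighbor Domain Description rule (NNDD) stores a reference set of examples. It accepts an object if the vector of the distances to its $k$ nearest stored objects has $L_r$ norm at most $\theta$. Since storage and response time grow with the reference set, one looks for a small *reference consistent subset*, that is, a subset on which the rule gives unchanged answers for all the examples.

Angiulli [2, Theorem 1] proved that, for every finite $r$, it is NP-complete to decide whether such a subset of a given size exists. His reduction encodes an arbitrary graph in a metric with distances 1 and 2, whose dimension is unbounded. It leaves open what happens for data with few attributes, and how well the minimum can be approached in that case.

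Both questions are addressed here, for each fixed finite $r$ and with $k$ part of the input.

- The problem is NP-complete on the real line, with integer coordinates written in binary (Theorem 1).
- In Euclidean $\mathbb R^3$ it is NP-hard to approximate within some constant greater than 1 (Theorem 2).
- In every fixed doubling dimension it can be approximated within a factor 2 in deterministic polynomial time, provided that the $r$th powers of the distances are rational (Theorem 3).
- On the line it has a polynomial time approximation scheme, or PTAS (Theorem 4).

The factor 2 does not depend on the dimension, on $k$, or on $r$. It rests on the following observation. If some objects close to an example are still unselected, then adding them absorbs the rounding errors of all the nearby examples at once. Otherwise those examples belong to the subset themselves, and each can be charged for its own repair.

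Section 2 discusses earlier work. Section 3 gives the definitions and the hardness results. Section 4 presents the 2-approximation algorithm, Section 5 treats the line, and Section 6 lists open questions.

## 2 Related Work

Three lines of research bear on this paper: nearest neighbor condensation, geometric covering, and covering integer programs.

Condensation of labelled data goes back to Hart [15]. Approximation algorithms and hardness results in doubling metrics are given in [12]. There consistency depends on the label of the closest prototype, whereas here it depends on the magnitude of $k$ distances. The NNDD version was introduced in [2], together with a two-pass heuristic for which no approximation ratio is given.

For $k=1$ the problem is domination in the graph joining objects at distance at most $\theta$. This case is polynomial on the line and NP-hard in the plane [9], where it has a PTAS [17]. In general metrics it is as hard as set cover and has no constant ratio unless P = NP [10], so Theorem 3 needs a restriction on the metric. For $r=\infty$ the problem is one of multiple covering by balls, studied in the plane in [3], [7]. Those results concern unweighted counts, while for finite $r$ a close neighbor can compensate for a distant one. Chan and Grant [6] proved APX-hardness for several geometric covering problems, including covering by unit balls in $\mathbb R^3$. Theorem 2 borrows their idea of subdividing the edges of a cubic graph to make it geometrically realizable. The added difficulty is that here the objects to be covered may be selected themselves, and all of them must meet the same threshold on a sum of distances.

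Covering integer programs with upper bounds on the variables admit logarithmic ratios [8], [16] through the knapsack cover inequalities of [4]. Combined with Lemma 1 below, these results give an $O(\log n)$ ratio on $n$ objects. No constant ratio for finite $r$ and unbounded $k$ appears to have been known in fixed dimension.

Several known tools are used. These are the inequalities of [4] and their partial separation [4], [16], rounding followed by repair [8], and the linearization of a sum of extreme values [18]. Ball growing is taken from [17], and exponentially growing cells from [14]. The replacement of weighted constraints by counting constraints is similar in spirit to [5].

## 3 The NNDD Rule and Its Complexity

Let $D$ be a set of $n$ objects with a metric $\mathrm d$. The positive integer $r$ is fixed, while the positive integer $k$ and the rational $\theta>0$ belong to the input. Put $T=\theta^r$ and $t_+=\max\{t,0\}$.

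For $S\subseteq D$, let $\mathrm{cost}_S(p)$ be the sum of the $k$ smallest values $\mathrm d(p,s)^r$ with $s\in S$, or $+\infty$ if $|S|<k$. The set $S$ *accepts* $p$ if $\mathrm{cost}_S(p)\le T$. The objects of $D$ accepted by $D$ are the *inliers*, and the others are the *outliers*.

Removing objects never lowers a cost. Hence $S$ is a reference consistent subset (*consistent*, for short) iff it accepts every inlier. The minimum size of a consistent subset is denoted by $\mathrm{opt}$. It is assumed that inliers exist, so that $\mathrm{opt}\ge k$. The decision problem $\langle D,\mathrm d,k,\theta,r,m\rangle$ asks whether $\mathrm{opt}\le m$.

**Theorem 1.** For every finite $r$, the $\langle D,\mathrm d,k,\theta,r,m\rangle$ problem is NP-complete when $D$ is a set of integers written in binary and $\mathrm d(p,q)=|p-q|$, even if $m=k$.

**Proof.** (Membership) All the costs are integers computable in polynomial time.

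(Hardness) In the NP-complete *Partition Problem* [11], positive integers $y_1,\dots,y_k$ are given, and it is asked whether $\sum_i\pm y_i=0$ for some choice of signs. Assume $k\ge3$. Put $W=\sum_i y_i$, $g_i=3^iW$ for $i<k$, and $g_k=-\sum_{i<k}g_i$. Let $Z$ consist of the $2k$ distinct integers $g_i\pm y_i$.

Consider a subset of $Z$ with sum zero, containing $c_i\in\{0,1,2\}$ members of the $i$th pair. The number $\sum_i c_ig_i$ is a multiple of $3W$ of absolute value at most $W$, so it vanishes. By uniqueness of ternary expansions, all the $c_i$ equal $c_k$. Thus no $k-2$ members of $Z$ sum to zero, and some $k$ members do iff the Partition instance is solvable.

Let $\zeta=\max_{z\in Z}|z|$, $Q=2^{r+2}k\zeta^2$, and $D=Z\cup\{-Q,Q\}$. By bisection, find a rational $\theta$ such that
$$kQ^r+\tfrac14Q^{r-1}\le T\le kQ^r+\tfrac12Q^{r-1}.$$
In particular $T<(k+\frac12)Q^r$. For $|z|\le\zeta$ the binomial theorem gives
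$$|(Q+z)^r-Q^r|\le \frac{Q^r}{4k},\qquad |(Q+z)^r-Q^r-rQ^{r-1}z|\le\frac{Q^{r-1}}{4k}.\tag{1}$$
By the first bound, each of $\pm Q$ is accepted by itself together with any $k-1$ members of $Z$. So both are inliers.

($\Rightarrow$) Let $S\subseteq Z$ have $k$ members and sum zero. By the second bound in (1), $S$ accepts $-Q$ and $Q$. The function $\mathrm{cost}_S(p)=\sum_{s\in S}|p-s|^r$ is convex, so $S$ accepts all of $D$.

($\Leftarrow$) Let $S$ be consistent with $|S|\le k$, and hence $|S|=k$. If $S$ contains exactly one of $\pm Q$, the other has cost at least $(k+2^r-\frac54)Q^r>T$. Suppose that $S$ contains both. For $r\ge2$ their costs are at least $(k+2^r-\frac94)Q^r>T$. For $r=1$ their costs are $kQ\pm\sum_{z\in S\cap Z}z$, which forces $k-2$ members of $Z$ to sum to zero. All these cases are impossible, so $S\subseteq Z$.

If the sum of $S$ were a nonzero integer, then by (1) one of $\pm Q$ would have cost at least $kQ^r+\frac34Q^{r-1}>T$. Hence the sum is zero. □

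In three dimensions even approximation becomes hard.

**Theorem 2.** There is $\varepsilon_0>0$ such that, for every finite $r$, it is NP-hard to find a consistent subset of size at most $(1+\varepsilon_0)\,\mathrm{opt}$ when $D$ consists of rational points of Euclidean $\mathbb R^3$.

**Proof.** There is $\varepsilon_1>0$ such that minimum vertex cover in cubic graphs is NP-hard to approximate within $1+\varepsilon_1$ [1]. Let $G$ be cubic, with vertices $1,\dots,\nu$ and minimum vertex cover size $\tau\ge\nu/2$. It may be assumed that $\nu$ is large in terms of $r$. It may also be assumed that $\nu\equiv2\pmod 4$, by adding a copy of $K_{3,3}$ if needed and decreasing $\varepsilon_1$. Hidden constants depend only on $r$.

Obtain $G'$ by replacing each of the $3\nu/2$ edges with a path of five edges. Two inner vertices suffice to cover such a path if one of its ends is chosen. Two are always necessary, and three are necessary if neither end is chosen. Hence $G'$ has minimum vertex cover size $\tau+3\nu$, and a cover of $G'$ of size $s$ yields a cover of $G$ of size at most $s-3\nu$.

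The number $M=15\nu/2$ of edges of $G'$ is odd. Number these edges $0,\dots,M-1$, consecutively along each path. Let $v(i)$ be the endpoint of edge $i$ that belongs to $G$, and put $v(i)=0$ if there is none.

(Construction) Put
$$\omega=2\pi/M,\quad \gamma=\omega^2/4,\quad \eta=M^{-5},\quad h=\lfloor M/6\rfloor,\quad k=2h+3,$$
and $e_i=(\cos i\omega,\sin i\omega,0)$. The set $D$ consists of the following points:

- for each edge $i$, the points $a_i=e_i+(0,0,\eta v(i))$ and $c_i=\rho_ie_i$, with $\rho_i$ defined below;
- for each vertex $v$ of $G$, the point $(0,0,\eta v)$;
- for each inner vertex, lying between edges $i$ and $i+1$, the point $(1-\eta)(e_i+e_{i+1})$.

The vertices of $G'$ are identified with their points. Let $F_i=\{a_{i-h},\dots,a_{i+h},c_i\}$, with indices modulo $M$, so that $|F_i|=k-1$. Put
$$T_0=\sum_{|j|\le h}\big(2\sin(|j|\omega/2)\big)^r+(1-\gamma)^r,\qquad T=T_0+1+\eta^2/4.$$
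With zero heights and $\rho_i=2-\gamma$, the sum $\sum_{s\in F_i}\mathrm d(a_i,s)^r$ would equal $T_0$. The heights change it by $O(M\eta\nu)=O(M^{-3})$. Choose $\rho_i=2-\gamma+O(M^{-3})$ so that the sum is exactly $T_0$. The choices for different $i$ do not interact.

(Distances) The following facts hold for every $i$.

1. The points of $F_i$ are within $1-\gamma/2$ of $a_i$.
2. The two endpoints of edge $i$ are at distance between $1-2\eta$ and $1$ from $a_i$.
3. Every other point $s$ satisfies $\mathrm d(a_i,s)^r\ge1+\eta^2/3$.

They are checked for each kind of point. Since $M$ is odd, every multiple of $\omega$ differs from $\pi/3$ by at least $\omega/6$. So $a_j$ is at distance at most $1-\Omega(\omega)$ from $a_i$ if $a_j\in F_i$, and at least $1+\Omega(\omega)$ otherwise. The point $c_i$ is at distance $1-\gamma+O(M^{-3})$. For $j\ne i$,
$$\mathrm d(a_i,c_j)^2\ge(\rho_j-1)^2+2\rho_j(1-\cos\omega)\ge1+\omega^2 .$$
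A vertex $v$ of $G$ is at squared distance $1+\eta^2(v-v(i))^2$. An inner endpoint of edge $i$ is at squared distance
$$1-2\eta(1-\eta)(1+\cos\omega)+\eta^2v(i)^2\in[(1-2\eta)^2,1].$$
Finally, if $i\notin\{j,j+1\}$, then
$$|e_j+e_{j+1}-e_i|^2\ge1+4\cos\tfrac\omega2\left(\cos\tfrac\omega2-\cos\tfrac{3\omega}2\right)\ge1+3\omega^2,$$
and the factor $1-\eta$ moves the point by at most $2\eta$.

(Acceptance) A set $S$ accepts $a_i$ iff it contains $F_i$ and an endpoint of edge $i$. Indeed, such a set gives cost at most $T_0+1$. If $|S|\ge k$ and the $k$ nearest points of $S$ omit $q\ge1$ points of $F_i$, the cost is at least
$$T_0+(q+1)(1-2r\eta)-q(1-\gamma/2)\ge T_0+1+\gamma/4>T.$$
If they include $F_i$ but no endpoint, the cost is at least $T_0+1+\eta^2/3>T$.

(Outliers) Every point other than the $a_i$ is an outlier. Bounding chords by arcs gives $T\le\omega h(h+1)+O(1)\le\pi M/18+O(1)$. A vertex of $G$ has only $\nu$ points at distance less than 1, so its cost is at least $k-\nu=M/5-O(1)>T$.

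Call the remaining points *outer*. They lie in the horizontal plane, at distance $2-O(\omega^2)$ from the origin. If $N_q(t)$ counts the points of $D$ within distance $t$ of $q$, then
$$\mathrm{cost}_D(q)=\int_0^\infty(k-N_q(t))_+\,d(t^r).$$
For $t\le1$, the number of points $e_j$ within distance $t$ of $e_0$ is $f(t)+O(1)$, where $f(t)=\frac{2M}\pi\arcsin\frac t2$. Hence $T=\int_0^1(k-f(t))\,d(t^r)+O(1)$.

Let $q$ be outer and $t\le1-O(\omega^2)$. The points within distance $t$ of $q$ are outer, and their angle from $q$ is at most
$$2\arcsin\tfrac t4+O(\omega^2)\le\arcsin\tfrac t2+O(\omega^2).$$
The outer points are arranged periodically, nine in each angle $5\omega$. Therefore $N_q(t)\le0.9f(t)+O(1)$. The omitted values of $t\le 1$ contribute $O(M\omega^2)$ to the integral, so
$$\mathrm{cost}_D(q)\ge T+0.1\int_0^1f(t)\,d(t^r)-O(1)=T+\Omega(M).$$

(Conclusion) All the comparisons with $T$ have margin at least $\eta^2/12=M^{-10}/12$. Rounding the coordinates and $\theta=T^{1/r}$ to within $M^{-13}$ changes costs and threshold by $O(M^{-12})$. So a rational instance with the same answers can be computed in polynomial time.

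Its consistent subsets consist of all the $a_i$, all the $c_i$, and a vertex cover of $G'$. Thus $\mathrm{opt}=18\nu+\tau\le37\tau$. A consistent subset of size at most $(1+\varepsilon_0)\mathrm{opt}$ yields a cover of $G$ of size at most $(1+37\varepsilon_0)\tau$. It suffices to take $\varepsilon_0=\varepsilon_1/37$. □

## 4 The Condensation Algorithm

A metric has *doubling constant* at most $\kappa$ if every ball is covered by $\kappa$ balls of half the radius. For a subset of a normed space, $\kappa$ is bounded in terms of the dimension. Only the following *packing bound* is used: for $R\ge\rho$, a ball of radius $R$ contains at most $\kappa^{\lceil\log_2(2R/\rho)\rceil}$ objects at pairwise distances greater than $\rho$.

From now on, the numbers $\mathrm d(p,q)^r$ are assumed to be rationals given in binary. For rational coordinates this covers the Manhattan and maximum distances with any $r$, and the Euclidean distance with even $r$. For the Euclidean distance with odd $r$, even evaluating the rule exactly requires comparing sums of square roots, and that case is not claimed.

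**Theorem 3.** Fix $\kappa$ and a finite $r$. There is a deterministic polynomial time algorithm that, given any $k$ and $\theta$ and a metric of doubling constant at most $\kappa$ with rational $\mathrm d(p,q)^r$, returns a consistent subset of size at most $2\,\mathrm{opt}$.

The proof occupies this section. Put $\sigma=\theta/k^{1/r}$, so that $T=k\sigma^r$ and $\theta\le k\sigma$. Distances are compared with multiples of $\sigma$ through their $r$th powers. Objects farther than $\theta$ from every inlier cannot help to accept one, and are discarded. The packing bound remains valid. For a vector $x$ indexed by $D$, write $x(P)=\sum_{s\in P}x_s$.

### 4.1 Preliminary results

For $x\in[0,1]^D$ define
$$\mathrm{cost}_x(p)=\min\Big\{\sum_s y_s\,\mathrm d(p,s)^r:\ 0\le y\le x,\ y(D)=k\Big\},$$
which is $+\infty$ if $x(D)<k$. For the indicator vector of a set $S$, this is $\mathrm{cost}_S(p)$.

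A *row* of $p$ is a pair $(u,b)$ of one of two kinds. The first has $u\equiv1$ and $b=k$. The second has
$$u(s)=(\lambda-\mathrm d(p,s)^r)_+,\qquad b=k\lambda-T,$$
where $\lambda=\mathrm d(p,q)^r>\sigma^r$ for some $q\in D$. In both cases $b>0$, and $u$ is a nonincreasing function of the distance from $p$.

**Lemma 1.** $\mathrm{cost}_x(p)\le T$ iff $\sum_su(s)x_s\ge b$ for every row of $p$.

**Proof.** The first row expresses that the cost is finite. Assume so, and let $y$ fill the objects in order of distance from $p$, which is optimal. For every $\lambda$,
$$\sum_s(\lambda-\mathrm d(p,s)^r)_+x_s\ge\sum_s(\lambda-\mathrm d(p,s)^r)y_s=k\lambda-\mathrm{cost}_x(p).$$
Equality holds when $\lambda$ is the largest value $\mathrm d(p,s)^r$ with $y_s>0$. The inequalities with $\lambda\le\sigma^r$ have $k\lambda-T\le0$ and hold trivially. □

Bounded values of $k$ are handled by the ball growing method of [17].

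**Lemma 2.** For fixed $\kappa$, $r$, $k$, and $\varepsilon>0$, a consistent subset of size at most $(1+\varepsilon)\mathrm{opt}$ can be found in polynomial time.

**Proof.** For a set $J$ of inliers, let $o(J)$ be the least size of a subset of $D$ accepting all of $J$. A set $J$ of diameter at most $\sigma$ has $o(J)\le k^2$. Indeed, if $|J|\ge k$ any $k$ of its members suffice, and otherwise the $k$ nearest neighbors of each member can be taken. By the packing bound, $o(J)$ is at most polynomial in $h$ when $J$ lies in a ball of radius $2h\theta$.

Pick an inlier $p$ not yet processed. Let $J_h$ be the set of unprocessed inliers within $2h\theta$ of $p$. Find the first $h\ge0$ with $o(J_{h+1})\le(1+\varepsilon)o(J_h)$. Polynomial growth bounds $h$ and $o(J_{h+1})$ by constants, so exhaustive search takes polynomial time. Output an optimal set for $J_{h+1}$, mark $J_{h+1}$ as processed, and repeat.

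The sets $J_h$ of different rounds are more than $2\theta$ apart. They are therefore accepted by disjoint parts of an optimal solution, and the values $o(J_h)$ sum to at most $\mathrm{opt}$. □

### 4.2 Cells and atoms

Fix the constants
$$\alpha=1.998,\qquad \beta=\frac1{4000\kappa^4},\qquad \delta=\frac\beta{6r}.$$

Let $Y$ be a maximal set of inliers at pairwise distances greater than $\sigma/4$. Assign each object within $\sigma/4$ of $Y$ to a nearest member of $Y$. The resulting disjoint *cells* have diameter at most $\sigma/2$ and contain all the inliers.

A set accepting $p$ has at least $k/2$ members within $2\sigma$ of $p$. Otherwise the cost would exceed $\frac k2(2\sigma)^r\ge T$. Each object is within $2\sigma$ of at most $\kappa^4$ members of $Y$. Counting pairs in an optimal solution gives
$$|Y|\le2\kappa^4\,\mathrm{opt}/k.\tag{2}$$

A second partition is needed. Layer $0$ consists of the objects with $\mathrm d(s,Y)\le\sigma$, and layer $i\ge1$ of those with $2^{i-1}\sigma<\mathrm d(s,Y)\le2^i\sigma$. Since $\mathrm d(s,Y)\le2k\sigma$, there are at most $\log_2(8k)$ layers.

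In layer $i$, take a maximal set at pairwise distances greater than $\delta2^{i-1}\sigma$, and assign each object of the layer to a nearest member of it. The resulting groups, called *atoms*, have diameter at most $\delta2^i\sigma$. By the packing bound and (2), the number of atoms is at most
$$c\,\frac{\log_2(8k)}k\,\mathrm{opt},\tag{3}$$
where $c$ depends only on $\kappa$ and $r$.

Every inlier $p$ satisfies $\mathrm d(s,Y)\le\mathrm d(p,s)+\sigma/4$. Hence, for $s$ and $s'$ in the same atom,
$$\mathrm d(p,s')\le(1+2\delta)\,\mathrm d(p,s)+\delta\sigma.\tag{4}$$

Given $x\in[0,1]^D$, obtain $\bar x\in[0,1]^D$ by raising coordinates inside each cell $C$, in a fixed order, by a total of $\min\{\beta k,\,|C|-x(C)\}$. A cell is *full* if $\bar x\equiv1$ on it. The next lemma shows that inliers in the other cells need no individual treatment.

**Lemma 3.** Let $p$ lie in a cell $C$ that is not full, and let $\mathrm{cost}_x(p)\le T$. If $|S\cap A|\ge\bar x(A)$ for every atom $A$, and $p$ is an inlier, then $S$ accepts $p$.

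**Proof.** Let $y$ attain $\mathrm{cost}_x(p)$. Let $\xi$ be the restriction of $\bar x-x$ to $C$, so that $\xi(C)=\beta k$. The vector $y'=(1-\beta)y+\xi\le\bar x$ has total mass $k$, and
$$\sum_sy'_s\,\mathrm d(p,s)^r\le(1-\beta)T+\beta k(\sigma/2)^r\le(1-\beta/2)T.$$
In each atom $A$, spread the mass $y'(A)$ evenly over $S\cap A$. No object receives more than 1. By (4) and Minkowski's inequality,
$$\mathrm{cost}_S(p)^{1/r}\le(1+2\delta)(1-\beta/2)^{1/r}\theta+\delta\sigma k^{1/r}\le\Big(1+3\delta-\frac\beta{2r}\Big)\theta=\theta.\qquad\square$$

### 4.3 The three phases

The algorithm is outlined in Fig. 1. The constant $k_0$ is chosen so that $2c\log_2(8k)/k\le0.001$ for all $k\ge k_0$.

```
Algorithm Condense(D, d, k, θ, r)
if (k < k0) return the subset of Lemma 2 with ε = 1;
Build the cells and the atoms;
// First phase: fractional solution
Compute x, the sets H and L, and the union X of the full cells;
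// Second phase: rounding
Choose R ⊆ L;  S = H ∪ R;
// Third phase: repair
for each (atom A)
  add to S any t_A objects of (A ∩ L) − R;
for each (inlier p in X)
  add to S the t_p objects of L − R nearest to p (all, if fewer);
return(S);
```
Fig. 1. The 2-approximation algorithm.

**1st phase: fractional solution.** Let $(u,b)$ be a row of an inlier, and let $H\subseteq D$ satisfy $b_H=b-\sum_{s\in H}u(s)>0$. The associated knapsack cover inequality is
$$\sum_{s\notin H}w(s)x_s\ge1,\qquad w(s)=\min\{1,u(s)/b_H\}.\tag{5}$$
It holds for the indicator vector of every consistent subset $S$. Indeed, either some member of $S\setminus H$ has $w(s)=1$, or no term is truncated and Lemma 1 applies.

Let $K_m$ be the polytope of the vectors $x\in[0,1]^D$ satisfying $x(D)\le m$ and all the inequalities (5). It is nonempty for $m\ge\mathrm{opt}$. Given a separation oracle for a rational polytope whose inequalities have polynomial encoding length, the ellipsoid method finds a point of it, or proves it empty, in polynomial time [13, Theorem 6.4.1].

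Run this method for $m=k,k+1,\dots$ with the following test. On a query $x$, check the box and size constraints. Then check (5), for all rows of all inliers, for just two sets:
$$H=\emptyset\qquad\text{and}\qquad H=\{s:\alpha\bar x_s\ge1\}.$$
Return a violated inequality if one is found. Otherwise stop and keep $x$.

Until it stops, the test answers as a separation oracle for $K_m$, and every point of $K_m$ passes it. So a vector $x$ is obtained for some $m\le\mathrm{opt}$. The case $H=\emptyset$ and Lemma 1 give $\mathrm{cost}_x(p)\le T$ for every inlier $p$.

From now on $H$ denotes the second set, $L=D\setminus H$, and $X$ is the union of the full cells. Since $\bar x\ge x$, the inequalities (5) for this $H$ also hold for $\bar x$. By (2),
$$\bar x(D)\le\mathrm{opt}+\beta k|Y|\le1.0005\,\mathrm{opt}.\tag{6}$$

**2nd phase: rounding.** Let $R$ contain each $s\in L$ independently with probability $\alpha\bar x_s<1$. Randomness is removed in Section 4.4.

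For an inlier $p$, order $L$ by distance from $p$, breaking ties in a fixed way. The initial segments of this order, including the empty one, are the *prefixes* of $p$. A single counting condition on the prefixes takes care of all the rows of $p$.

**Lemma 4.** Let $a\ge1$ and $R'\subseteq L$. If $|R'\cap P|\ge1+a(\bar x(P)-1)$ for every prefix $P$ of an inlier $p$, then $H\cup R'$ accepts $p$.

**Proof.** A row with $b_H\le0$ is satisfied by $H$. For any other row, the sets $P_t=\{s\in L:w(s)>t\}$ are prefixes. Therefore, by (5),
$$\sum_{s\in R'}w(s)=\int_0^1|R'\cap P_t|\,dt\ge1+a\Big(\sum_{s\in L}w(s)\bar x_s-1\Big)\ge1.$$
It follows that $\sum_{s\in R'}u(s)\ge b_H$. Lemma 1 concludes the proof. □

**Lemma 5.** Let $P_0,P_1,\dots$ be the initial segments of an ordered subset of $L$. Let $a\ge1$ and $0<z<1$ satisfy $a\ln(1/z)\le\alpha(1-z)$. Then, for every integer $i\ge0$,
$$\Pr\big[\exists j:\ |R\cap P_j|+i<1+a(\bar x(P_j)-1)\big]\le z^{a-1+i}.$$

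**Proof.** Put $M_j=z^{|R\cap P_j|-a\bar x(P_j)}$. Each object $s$ multiplies this quantity by an independent factor with expectation
$$\big(1-\alpha\bar x_s(1-z)\big)z^{-a\bar x_s}\le\exp\big(\bar x_s(a\ln(1/z)-\alpha(1-z))\big)\le1.$$
So $(M_j)$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality [19] states that such a process ever reaches $t>0$ with probability at most $1/t$. The event in question implies $M_j>z^{1-a-i}$ for some $j$. □

Two choices of $(a,z)$ are used, namely $(1.44,\,0.5)$ and $(1,\,0.205)$. They are admissible because $1.44\ln2<0.999$ and $\ln(1/0.205)<1.585<0.795\,\alpha$.

**3rd phase: repair.** For each atom $A$ put
$$t_A=\big\lceil(\bar x(A\cap L)-|R\cap A|)_+\big\rceil .$$
Since $\bar x\le1$, the set $(A\cap L)\setminus R$ has at least $t_A$ members. After $t_A$ of them are added, $|S\cap A|\ge\bar x(A)$. By Lemma 3, $S$ then accepts every inlier outside $X$. The second choice in Lemma 5 gives
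$$\mathbb E\,t_A\le\sum_{i\ge0}0.205^i<2.\tag{7}$$

Now let $p\in X$ be an inlier. Let $E_0$ be the event that some prefix $P$ of $p$ has $|R\cap P|<1+1.44(\bar x(P)-1)$. For $1\le i\le n$, let $E_i$ be the event that some prefix has $|R\cap P|+i<\bar x(P)$. Define $t_p$ as the number of these events that occur.

If $E_0$ does not occur, then $H\cup R$ already accepts $p$, by Lemma 4 with $a=1.44$. If it occurs, then $t_p\ge\bar x(P)-|R\cap P|$ for every prefix $P$. When the first $t_p$ objects of $L\setminus R$ are added, each prefix either gains $t_p$ objects or becomes entirely selected. In both cases it contains at least $\bar x(P)$ selected objects, so Lemma 4 applies with $a=1$.

Thus the returned set is consistent for every $R$. Moreover, Lemma 5 gives
$$\mathbb E\,t_p\le2^{-0.44}+\sum_{i\ge1}0.205^i<0.738+0.258<\alpha-1.\tag{8}$$

### 4.4 Size and running time

The size of the returned set is at most
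$$\Phi=|H|+|R|+\sum_At_A+\sum_pt_p,$$
where the last sum ranges over the inliers in $X$. Since $\bar x\equiv1$ on $X$,
$$|H|+\mathbb E|R|=\sum_s\min\{1,\alpha\bar x_s\}\le|X|+\alpha\,\bar x(D\setminus X).$$
By (8), the repairs inside $X$ add at most $(\alpha-1)|X|$ in expectation, and $|X|=\bar x(X)$. Together with (3), (6), and (7), for $k\ge k_0$ this yields
$$\mathbb E\,\Phi\le\alpha\,\bar x(D)+0.001\,\mathrm{opt}\le(1.998\cdot1.0005+0.001)\,\mathrm{opt}<2\,\mathrm{opt}.$$

It remains to choose $R$ deterministically. Suppose that membership in $R$ has been fixed for some objects. The conditional probability of each event $E_i$ can be computed exactly by scanning the prefixes. For each possible count of selected objects, the scan maintains the probability of reaching that count with no violation so far. The distribution of $|R\cap A|$ is obtained in the same way. These computations take polynomially many operations on rationals of polynomial length.

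The objects of $L$ can therefore be decided one at a time without increasing the conditional expectation of $\Phi$. The final set has size at most $2\,\mathrm{opt}$. Lemma 2 covers $k<k_0$, and the proof of Theorem 3 is complete. □

## 5 Condensation on the Line

The hardness in Theorem 1 does not extend to approximation.

**Theorem 4.** Let $r$ be fixed and finite, and let $D$ be a set of rational points of the line. A consistent subset of size at most $(1+48/k)\,\mathrm{opt}$ can be found in polynomial time. Consequently, the problem on the line has a PTAS with $k$ part of the input.

**Proof.** Minimize $x(D)$ over $x\in[0,1]^D$ subject to the rows of all inliers. This linear program has polynomial size, and $x(D)\le\mathrm{opt}$ by Lemma 1. Scan $D$ from left to right, and put an object in $S_0$ whenever it increases the ceiling of the running sum of $x$. Then $|S_0|=\lceil x(D)\rceil\le\mathrm{opt}$, and $|S_0\cap P|>x(P)-1$ for every interval $P$ of $D$.

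Consider a row $(u,b)$ of an inlier $p$. Let $u^*$ be the largest value of $u$ outside $S_0$, or zero if $S_0=D$. The level sets $\{s:u(s)>t\}$ are intervals, and they lie in $S_0$ when $t\ge u^*$. Integrating over $t$ gives
$$\sum_{s\in S_0}u(s)\ge\sum_su(s)x_s-u^*\ge b-u^*.$$
It thus suffices to add new objects whose values of $u$ sum to at least $u^*$.

Cover the inliers by intervals $[q,q+\sigma/2]$, where $q$ is each time the leftmost inlier not yet covered. Each interval is treated as follows.

- If it contains two objects outside $S_0$, add two such objects. Both are within $\sigma/2$ of every inlier $p$ in the interval. As $\lambda>\sigma^r$, each has at least half of the maximum value of $u$, in every row of $p$.
- Otherwise, add its object outside $S_0$, if any, and the nearest object outside $S_0$ on each side of it, where one exists. For every inlier $p$ in the interval, these include an object outside $S_0$ nearest to $p$, which has value $u^*$.

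The resulting set is consistent by Lemma 1, and at most three objects are added per interval. The left endpoints $q$ are inliers more than $\sigma/2$ apart, so each object is within $2\sigma$ of at most eight of them. The counting argument for (2) shows that there are at most $16\,\mathrm{opt}/k$ intervals.

To obtain ratio $1+\varepsilon$, use this algorithm when $k\ge48/\varepsilon$ and Lemma 2 otherwise. □

## 6 Conclusions

For finite $r$, minimum NNDD condensation has been shown to be NP-hard on the line and hard to approximate within some constant in $\mathbb R^3$. When the $r$th powers of the distances are rational, it can be approximated within a factor 2 in every fixed doubling dimension. The line admits a PTAS. By Lemma 2, so does every fixed dimension when $k$ is bounded, under the same assumption. The obstacle to an approximation scheme is therefore the growth of $k$.

Some questions remain. The results do not decide whether the Euclidean plane admits a PTAS for unbounded $k$, and the factor 2 is not claimed to be optimal. The constant $k_0$, and with it the exponent of the running time, is large. A practical algorithm with a constant ratio would be of interest.
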